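\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dint}[1]{\|#1\|_{\mathbb{Z}}}

\begin{document}
\title{On the Critical Inharmonicity for Pitch Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we determine how far the partials of a signal may stray from a harmonic series before the harmonic structure stops helping in strong noise. We consider frames of $N$ samples holding a fixed, sufficiently large, number of periods, with each partial displaced arbitrarily by at most a fraction $\delta$ of the fundamental. The smallest signal-to-noise ratio at which any estimator can find the pitch is shown to jump twice. It is of order $\sqrt{\log N/N}$ for $\delta<1/5$, as for an exactly harmonic signal, and of order $N^{-1/4}$ for $1/5\le\delta<1/4$. For $1/4<\delta<1/2$, no polynomially small ratio suffices, and an estimator that ignores the harmonic structure has the optimal threshold. For $\delta<1/5$, we also find the order of the minimax mean squared error, and show that it is attained by a suitably initialized, misspecified, harmonic maximum likelihood estimator.
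\end{abstract}

\section{Introduction}
Voiced speech, musical tones, and the vibrations of rotating machines are all commonly summarized by their fundamental frequency, or pitch \cite{CJ09}. A main attraction of the harmonic model is that it pools evidence over many partials, so that the pitch can be found when no single partial is visible above the noise. Measured signals, however, obey the model only approximately: stiffness stretches the partials of a string \cite{Fletcher}, and those of speech are displaced irregularly \cite{George}. Elvander, Ding, and Jakobsson \cite{EDJ} quantified the effect using the misspecified Cram\'er-Rao lower bound (CRLB), and found that a harmonic estimator may outperform a correctly specified unstructured one, in particular in strong noise. Later work has added other definitions of the pitch, with corresponding bounds \cite{EJ20}, as well as robust estimators \cite{BE25}. These bounds are local, and do not locate the threshold signal-to-noise ratio (SNR) below which gross errors take over. Thresholds have been studied for particular estimators applied to exactly harmonic signals \cite{WJAK,Lind}, and efficient period estimation is well understood for an exactly periodic waveform observed over a growing number of periods \cite{Golubev,Castillo,Serra}. We are not aware of any result on how much inharmonicity the best possible estimator tolerates. That is, at what point does the harmonic structure cease to help?

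We here answer this question for signals with many weak partials. The order of the threshold SNR is unaffected by inharmonicity until the displacements reach one fifth of the fundamental. At that point, two tones a perfect fifth apart can have the same expected spectrum, and the threshold jumps. Beyond one quarter, a partial can be added or removed in a way that is hidden from moments of any given order, and the threshold becomes that of an unstructured model. The proofs use several known devices: estimation by pairwise tests \cite{Birge}, second moment bounds for mixtures \cite{IS}, moment matching and unbiased polynomial estimation \cite{LNS,BNR}, an inequality of Logvinenko-Sereda type \cite{Kov}, and the dyadic noise of private counting \cite{DNPR}. The critical values, and the constructions that establish them, appear to be new.

\section{Signal model and inharmonicity}
We measure frequency in Fourier bins, on a circle of circumference $N$, and let $s(\nu)\in\mathbb{C}^N$ be the unit vector with entries $N^{-1/2}e^{2\pi i\nu t/N}$, for $t=0,\ldots,N-1$. Consider the measurement
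\begin{align}\label{eq:model}
y=x+e,\qquad x=\sum_{k=1}^{K}a_k s(\nu_k),\qquad \nu_k=kf+\Delta_k,
\end{align}
where $e$ is circularly symmetric white Gaussian noise of unit variance. Apart from scaling, this is the model of \cite{EDJ}. The pitch $f$ equals the number of periods in the frame, and is known to lie in $[P,RP]$. The partials fill the band, i.e., $K=K(f)=\lceil N/f\rceil-1$, and satisfy
\begin{align}\label{eq:class}
|\Delta_k|\le\delta f,\qquad \rho\le|a_k|^2\le A\rho .
\end{align}
Here, $A,R\ge2$ and $0\le\delta<1/2$. The displacements, amplitudes, and phases are otherwise arbitrary. We denote the set of such signals by $\cX(f)$. Their partials are at least $(1-2\delta)P$ bins apart. As $K$ determines $f$ to within $(RP)^2/N$, the pitch of a noise-free signal is essentially unambiguous for every $\delta<1/2$.

We keep $A$, $R$, and $P$ fixed and let $N\to\infty$, so that the number of partials grows while the number of periods stays bounded. The SNR, $\sum_k|a_k|^2/N$, is then within constant factors of $\rho$, which may be any sequence in $(0,1]$. Estimators may use $\delta$, $\rho$, $A$, $R$, and $P$.

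\section{Critical inharmonicity and performance bounds}
The threshold is made precise by the following definition.

\begin{definition}[Recoverable pitch]
The pitch is recoverable if there are estimators $\hat f$ such that, for every $\epsilon>0$,
\[
\sup_{f\in[P,RP]}\ \sup_{x\in\cX(f)}\Prob\big(|\hat f-f|>\epsilon\big)\to0 .
\]
\end{definition}

In all statements below, $P$ is fixed and at least some $P_0(\delta,A,R)$. The main result is the following.

\begin{theorem}[Threshold SNR]\label{th:main}
There are $c_1,C_1>0$, not depending on $N$ or $\rho$, such that:
\begin{enumerate}
\item[(i)] For $0\le\delta<1/5$, the pitch is recoverable if $\rho\ge C_1\sqrt{\log N/N}$, but not if $\rho\le c_1\sqrt{\log N/N}$.
\item[(ii)] For $1/5\le\delta<1/4$, the pitch is recoverable if and only if $\rho N^{1/4}\to\infty$.
\item[(iii)] For $1/4<\delta<1/2$, the pitch is recoverable if and only if $\rho N^{\alpha}\to\infty$ for every $\alpha>0$.
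\end{enumerate}
Under the sufficient conditions in (i) and (ii), an estimator using $O(N^3)$ operations has error $O(1/N)$ with probability tending to one.
\end{theorem}
\begin{proof}
See appendix, parts A--C.
\end{proof}

The estimator compares candidate pitches in pairs. For $\delta<1/5$, it measures the energy at frequencies where the lower candidate must have a partial and the higher one cannot. For $1/5\le\delta<1/4$, such frequencies may be lacking near finitely many rational pitch ratios. It then looks for two partials where the higher candidate allows only one, which is a fourth-order statistic.

\begin{remark}
The tolerated displacements may span many Fourier bins. In contrast, if $f$ is an integer and every $\Delta_k=1$, then $x$ is already orthogonal to all of $s(f),\ldots,s(Kf)$.
\end{remark}

The condition in (iii) is sufficient even without harmonic structure, since one may count the partials and use that $K/N\to1/f$.

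\begin{proposition}[Unstructured estimation]\label{prop:count}
Let $x$ be any sum of $K$ sinusoids, at least $(1-2\delta)P$ bins apart, with $\rho\le|a_k|^2\le A\rho$. If $\rho N^\alpha\to\infty$ for every $\alpha>0$, then $K/N$ can be estimated uniformly consistently.
\end{proposition}
\begin{proof}
See appendix, part A.
\end{proof}

Thus, the harmonic structure lowers the threshold by a power of $N$ when $\delta<1/4$, and does not change it when $\delta>1/4$. What is lost at the two transitions is only the ability to choose among a few candidates.

\begin{proposition}[List of candidates]\label{prop:list}
For every $\delta<1/2$, there is a constant $C_2$ such that, if $\rho\ge C_2\sqrt{\log N/N}$, one can compute a list of at most $C_2$ values which, with probability tending to one uniformly, contains a value within $1/N$ of $f$.
\end{proposition}
\begin{proof}
See appendix, part A.
\end{proof}

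Finally, we turn to the mean squared error (MSE). The harmonic maximum likelihood estimator (MLE) was compared in \cite{EDJ} with the unstructured CRLB. The following result compares it with all estimators.

\begin{theorem}[Minimax MSE]\label{th:mse}
Fix $\delta_0<1/5$ and $P\ge P_0(\delta_0,A,R)$. For a sufficiently large $C_3$, uniformly in $0\le\delta\le\delta_0$ and $C_3\sqrt{\log N/N}\le\rho\le1$,
\begin{align}\label{eq:mse}
\inf_{\hat f}\ \sup_{f}\ \sup_{x\in\cX(f)}\E(\hat f-f)^2\asymp\frac{\delta^2}{N^2}+\frac{1}{\rho^2N^3}.
\end{align}
This order is attained by the harmonic MLE, restricted to an interval of length $O(1/N)$ around the estimate of Theorem~\ref{th:main}.
\end{theorem}
\begin{proof}
See appendix, part D.
\end{proof}

\begin{remark}
The harmonic CRLB for $f$ is of order $1/\sum_kk^2|a_k|^2\asymp1/(\rho N^3)$. For weak partials, it therefore understates the minimax MSE by a factor of order at least $1/\rho$. A gap to the CRLB for unknown waveforms has also been seen in simulations \cite{Schertler}.
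\end{remark}

\begin{remark}
Theorem~\ref{th:main} leaves the single value $\delta=1/4$ open. The constants are not optimized, and our $P_0$ grows as $\delta$ approaches $1/5$ from below, $1/4$, or $1/2$. The unavoidable error found in (iii) for $\rho\le N^{-\alpha}$ does not depend on $N$, but may be very small. Missing partials are excluded by \eqref{eq:class}.
\end{remark}

\section{Numerical examples}
In this section, we illustrate the two critical values by examples that may be checked by hand. Consider first the pitches 200~Hz and 300~Hz, with $\delta=1/5$. The lower tone may have its first two partials at 240~Hz and 360~Hz, each with unit energy. The higher tone may have its first partial at either of these frequencies, chosen by a coin toss, with twice the energy. Both have a partial at 600~Hz, after which the pattern repeats. With random phases, the two signals have the same covariance.

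Consider next the 21 frequencies $102.5k$~Hz, for $1\le k\le10$, and $102.5k+50$~Hz, for $10\le k\le20$. These are within 25~Hz of the first 21 harmonics of 100~Hz. If the partial at 1025~Hz is removed, the rest are within 25~Hz of the first 20 harmonics of 105~Hz. Thus, from $\delta=1/4$, two nearby pitches may differ only by an occasional partial. For $\delta>1/4$, there are many possible positions for this partial, and the proof of (iii) uses that freedom to hide it.

For a sense of scale, the stiff string model $\nu_k=kf\sqrt{1+\beta k^2}$, with the value $\beta=10^{-4}$ used in \cite{EDJ}, has $\Delta_{10}\approx0.05f$. The displacement first exceeds $f/5$ at $k=16$, and $f/4$ at $k=18$.

\appendix
Here, we prove the stated results. We take $P_0$, and then $N$, sufficiently large. The constants $c,c_0,C$ depend only on $\delta,A,R$. Those in $O(\cdot)$ and $\lesssim$ may also depend on $P$ and other fixed quantities, but never on $N$ or $\rho$. Frequency distances are taken on the circle, and $\dint{\cdot}$ is the distance to the nearest integer.

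We use two classical inequalities. The large sieve \cite{MV} states that if the $\theta_k$ are at least $d$ apart modulo one, and $t$ runs over $n$ consecutive integers, then
\begin{align}\label{eq:sieve}
\bigg|\sum_t\Big|\sum_kz_ke^{2\pi i\theta_kt}\Big|^2-n\sum_k|z_k|^2\bigg|\le\frac1d\sum_k|z_k|^2 .
\end{align}
The Erd\H{o}s-Tur\'an inequality \cite{Mont} states that, for any $\theta_1,\ldots,\theta_n$ modulo one and any $H\ge1$, the proportion of points in an arc differs from its length by at most
\begin{align}\label{eq:ET}
\frac CH+C\sum_{q=1}^H\frac1q\Big|\frac1n\sum_ke^{2\pi iq\theta_k}\Big| .
\end{align}

\subsection{The estimators}
Let $Z_j=N^{-1/2}\sum_tw_ty_te^{-2\pi ijt/N}$, with the Hann window $w_t=\sqrt{2/3}\,(1-\cos(2\pi t/N))$. Each $Z_j$ has unit variance and combines three adjacent Fourier coefficients, so sets of bins at distance three or more are independent. Further, $\E Z_j=\sum_ka_kh(\nu_k-j)$, where $h(u)=N^{-1}\sum_tw_te^{2\pi iut/N}$. Two summations by parts give $|h(u)|\le C(1+|u|)^{-2}$, whereas $\operatorname{Re}(e^{-\pi iu}h(u))\ge c$ for $|u|\le1/2$. By separation, the partials other than the one nearest to $j$ contribute at most $C\sqrt\rho P^{-2}$ in total.

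Put $V_j=|Z_j|^2-1$ and $b_j=\E V_j/\rho=|\E Z_j|^2/\rho$. If $d_j$ is the distance from $j$ to the nearest partial, then
\begin{align}\label{eq:leak}
b_j\le C(1+d_j)^{-4}+CP^{-4},\qquad b_j\ge c_0\ \text{ if }d_j\le1/2 .
\end{align}
Any set $I$ of bins splits into five subsets, within each of which the $V_j$ are independent and uniformly subexponential. Bernstein's inequality thus gives
\begin{align}\label{eq:conc}
\Prob\Big(\Big|\sum_{j\in I}(V_j-\rho b_j)\Big|>\eta\rho N\Big)\le10e^{-c\eta^2\rho^2N},\qquad0<\eta\le1 .
\end{align}
Let $\cG$ be a grid of spacing $1/N$ in $[P,RP]$, and let $f^\circ\in\cG$ be nearest to $f$. Then, $|\nu_k-kf^\circ|\le\delta f^\circ+1$ for all $k$.

\begin{proof}[Proof of sufficiency in Theorem~\ref{th:main}(i) and (ii)]
Fix $\delta'\in(\delta,1/4)$, with $\delta'<1/5$ if $\delta<1/5$. For $f_1<f_2$ in $\cG$, let $r=f_1/f_2$ and $n=\lfloor N/(2f_1)\rfloor$. Call $k\in\{1,\ldots,n\}$ exposed if $\dint{kr}>\delta'(1+r)$, i.e., if $kf_1$ is farther than $\delta'(f_1+f_2)$ from all multiples of $f_2$. By Lemma~\ref{lem:arith} below, there are three cases.

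\emph{Case 1: there are $n_e\ge\gamma n$ exposed indices.} Let $T$ be the sum of $V_j$ over the bins within $\delta f_1+2$ of $kf_1$ for some exposed $k$. If $f^\circ=f_1$, then $\E T\ge c_0\rho n_e$ by \eqref{eq:leak}. If $f^\circ=f_2$, these bins are at least $cP$ from all partials, so $\E T\le C\rho n_eP^{-3}\le c_0\rho n_e/3$. Declare $f_1$ the winner if $T>c_0\rho n_e/2$, and $f_2$ otherwise. By \eqref{eq:conc}, $f^\circ$ loses such a test with probability at most $10e^{-c'\rho^2N}$, where $c'>0$ may depend on $P$.

\emph{Case 2: otherwise, $|r-p/q|\le C/n$ with $p<q\le H$.} Form the cells $[(l-\frac12)f_2,(l+\frac12)f_2)$, for $1\le l\le L=\lfloor N/(2f_2)\rfloor$. Let $U$ be the sum of $V_jV_{j'}$ over pairs of bins in a common cell with $j'-j\ge P/4$. Then, $\E U=\rho^2\sum b_jb_{j'}$. Also, $\operatorname{Var}U\lesssim N$, as each term has bounded variance and is independent of all but $O(1)$ others.

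If $f^\circ=f_2$, each cell holds one partial, and the others are at least $f_2/4-1$ from the cell. One bin of each pair is therefore at least $P/8$ from all partials. As the $b_j$ of a cell sum to at most $C$, we get $\E U\le C\rho^2LP^{-3}$.

If $f^\circ=f_1$, round each partial to a nearest bin. The cells hold at least $L/r-C\ge L+L/(3H)$ such bins, spaced more than $P/4$ apart. A cell with $i$ of them contributes at least $i-1$ pairs, so $\E U\ge c_0^2\rho^2L/(3H)$. Declare $f_1$ the winner if $U$ exceeds half of this value, and $f_2$ otherwise. By Chebyshev's inequality, $f^\circ$ loses with probability $O(1/(\rho^4N))$.

\emph{Case 3: otherwise, $1-r\le C/n$.} Then, $f_2-f_1\lesssim1/N$, and no test is made.

Output a candidate that has lost no test, or $P$ if there is none. There are $O(N^2)$ tests, each costing $O(N)$ operations. If $f^\circ$ wins all its tests, the output is within $O(1/N)$ of $f$. The candidate $f^\circ$ takes part in $O(N)$ tests of the first kind, but only $O(1)$ of the second, as the grid spacing is $1/N$. The failure probability is thus
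\begin{align}\label{eq:fail}
O\big(Ne^{-c'\rho^2N}\big)+O\big(1/(\rho^4N)\big).
\end{align}
For $\delta<1/5$, Case 2 does not occur and the last term is absent. Both claims follow.
\end{proof}

\begin{lemma}\label{lem:arith}
Let $0<\delta'<1/4$. There are $\gamma,H,C>0$ such that, for large $n$ and $r\in[1/R,1)$, at least $\gamma n$ indices $k\le n$ satisfy $\dint{kr}>\delta'(1+r)$, unless $|r-p/q|\le C/n$ for some integers $1\le p\le q\le H$. If $\delta'<1/5$, only the exception $p=q$ is needed.
\end{lemma}
\begin{proof}
We have $|\sum_{k\le n}e^{2\pi iqkr}|\le1/(2\dint{qr})$. Choose $H$, and then $C$, so that \eqref{eq:ET} is at most $(1-4\delta')/2$ whenever $\dint{qr}\ge C/n$ for all $q\le H$. At least $(1-4\delta')n/2$ indices then have $\dint{kr}>2\delta'$, which gives the first claim.

Now let $\delta'<1/5$, and let $|r-p/q|\le C/n$ with $p<q$ coprime. For $k$ in a suitable residue class modulo $q$,
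\[
\dint{kp/q}=\frac{\lfloor q/2\rfloor}{q}\ge\frac{2q-1}{5q}\ge\frac{1+p/q}{5}.
\]
The first inequality is clear for even $q$, and is equivalent to $q\ge3$ for odd $q$. For a small fixed $\epsilon>0$, all $k\le\epsilon n$ in this class satisfy $\dint{kr}\ge(1+p/q)/5-C\epsilon>\delta'(1+r)$. It remains to decrease $\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
By \eqref{eq:leak}, there is an integer $d$, not depending on $P$, such that $b_j\le c_0/2$ whenever $d_j>d$. We may assume that the partials are more than $4d$ apart. With $\psi(b)=\max(b-c_0/2,0)$, let
\[
\Psi_j=\psi(b_j)\Big/\max\Big\{c_0/2,\ \sum_{|l|\le2d}\psi(b_{j+l})\Big\}.
\]
The $\Psi_j$ of the bins within $d$ of a given partial sum to one, and all other $\Psi_j$ vanish. Hence, $\sum_j\Psi_j=K$.

Each $\Psi_j$ is the same continuous function of $(b_{j+l})_{|l|\le2d}\in[0,C]^{4d+1}$. Approximate it within $\epsilon$ by a polynomial of some degree $D$. This is a polynomial in the real and imaginary parts of the $\E Z_{j+l}$, with coefficients $O(\rho^{-D})$. Gaussian smoothing changes a polynomial only by terms of lower degree, and is therefore invertible on polynomials of bounded degree. Thus, the approximation has an unbiased estimator that is a polynomial in the $Z_{j+l}$ and their conjugates, with variance $O(\rho^{-2D})$.

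Averaging over $j$ estimates $K/N$ with bias at most $\epsilon$. As the dependence has finite range, the variance is $O(\rho^{-2D}/N)\to0$. Letting $\epsilon\to0$ sufficiently slowly proves the proposition, and thereby sufficiency in Theorem~\ref{th:main}(iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:list}]
Fix $\delta'\in(\delta,1/2)$. For $g\in\cG$, let $I_g$ be the set of bins $j\in[N/4,3N/4]$ with $\dint{j/g}>\delta'$, and keep $g$ if $\sum_{j\in I_g}V_j\le\rho N/P^2$. By \eqref{eq:conc}, all these sums are within $\rho N/(2P^2)$ of their means with probability tending to one. On this event, $f^\circ$ is kept, as its mean is at most $C\rho N/P^4$.

Let $j_1,\ldots,j_n$ be the rounded partials in $[N/4,3N/4]$, so that $n\ge N/(3RP)$. If $g$ is kept, at most $2N/(c_0P^2)\le(1-2\delta')n/2$ of them lie in $I_g$. By \eqref{eq:ET}, there is then a $q\le H$, with $H$ depending only on $\delta'$, such that $|\sum_ke^{2\pi iqj_k/g}|\ge cn$. For fixed $q$, the points $q/g$ lie in $(0,1/2)$ and are at least $1/(NR^2P^2)$ apart. The transpose of the upper bound in \eqref{eq:sieve} gives
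\[
\sum_{g\in\cG}\Big|\sum_ke^{2\pi iqj_k/g}\Big|^2\lesssim Nn .
\]
Hence, only $O(1)$ candidates are kept. Off the event, truncate the list.
\end{proof}

\subsection{The first two lower bounds}
\begin{proof}[Proof of necessity in Theorem~\ref{th:main}(i)]
Assume that $\rho^2\le P\log N/(4N)$. For an integer $T$ with $f=N/T\in[P,2P]$, take the exactly harmonic signal with $|a_k|^2=\rho f/P$ and independent uniform phases. Adding a term with $k=0$ changes the law of $y$ by $O(\sqrt\rho)$ in total variation. The matrix $S=[s(0),s(f),\ldots,s((T-1)f)]$ satisfies $SS^*=(I+J_T)/f$, where $(J_T)_{tt'}$ is one if $t\ne t'$ and $T$ divides $t-t'$, and zero otherwise. In particular, $\|J_T\|\le f$ and $\|S\|^2\le2$.

The amplitudes have the same moments up to order three as circular Gaussian ones, and $N\rho^4\to0$. By Lemma~\ref{lem:moment} below, we may replace them by such, at a cost $o(1)$ in total variation. After a scaling that does not depend on $T$, the measurement is then Gaussian with covariance $I+\lambda J_T$, where $\lambda=\rho/(P+\rho)$. Its likelihood ratio $L_T$ with respect to white noise satisfies, under white noise,
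\[
\E(L_TL_{T'})=\det(I-\lambda^2J_TJ_{T'})^{-1}=\exp\big(\lambda^2\operatorname{tr}(J_TJ_{T'})+O(N\rho^4)\big).
\]
The trace is at most $2PN$. It vanishes unless $pT=qT'$ for positive integers $p,q<2P$, which leaves $O(1)$ values of $T'$ for each $T$.

Draw $T$ uniformly among the integers with $f\in[P,1.1P]$, or among those with $f\in[1.5P,2P]$. Both sets have size of order $N$. Each mixture thus has $\chi^2$-divergence from white noise at most $o(1)+O(N^{-1}e^{2\rho^2N/P})=o(1)$. No test can therefore separate the two ranges of pitches.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{th:main}(ii)]
Pass to a subsequence on which $N\rho^4$ is bounded. Let $B=\lfloor N/(3P)\rfloor$, $u=N/(6B)$, $f_1=2u$, and $f_2=3u$. Under both hypotheses, place partials of amplitude $\sqrt\rho$ at $6lu$, for $1\le l<B$. For $0\le l<B$, independently, give the two frequencies $(6l+12/5)u$ and $(6l+18/5)u$ the amplitudes $\sqrt\rho X$ under the first hypothesis, and $\sqrt\rho X'$ under the second. Here, $X=(\zeta_1,\zeta_2)$, with $\zeta_1,\zeta_2$ independent and uniform on the unit circle, and $X'$ is $(\sqrt2\zeta_1,0)$ or $(0,\sqrt2\zeta_2)$ with equal probabilities.

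As $\delta\ge1/5$, the signals belong to $\cX(f_1)$ and $\cX(f_2)$, respectively. The vectors $X$ and $X'$ have equal moments up to order three. By \eqref{eq:sieve} and Lemma~\ref{lem:moment}, the $\chi^2$-divergence between the two laws $\Prob_1,\Prob_2$ of $y$ is bounded. Since $\Prob_2(E)^2\le(1+\chi^2)\Prob_1(E)$ for every event $E$, the two error probabilities of a test cannot both vanish.
\end{proof}

The following is a version of the standard moment matching bound \cite{LNS,BNR}.

\begin{lemma}\label{lem:moment}
Let $X,X'\in\mathbb{C}^d$ be random vectors, each bounded or Gaussian, whose real and imaginary parts have the same joint moments up to order $m\ge1$. Let $a$ and $a'$ consist of $B$ independent copies of $X$ and $X'$, respectively, and let $\|S\|^2\le2$. For small $\rho$, the $\chi^2$-divergence between the laws of $\sqrt\rho Sa+e$ and $\sqrt\rho Sa'+e$ is at most $\exp(O(B\rho^{m+1}))-1$, with constants depending only on the laws of $X$ and $X'$.
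\end{lemma}
\begin{proof}
Write $e=Sw/\sqrt2+e'$, where $w$ is white and $e'$ is independent, with covariance $I-SS^*/2$. By data processing and tensorization, it suffices to bound the divergence between $2\sqrt\rho X+z$ and $2\sqrt\rho X'+z$ by $O(\rho^{m+1})$, where $z$ is standard normal in $\mathbb{R}^{2d}$. Subtract the common mean. By Jensen's inequality, the likelihood ratios $L,L'$ with respect to $z$ are then at least $e^{-O(\rho)}$. Expanding the exponential in $\E_z(LL')=\E e^{4\rho\langle X,X'\rangle}$, with $X,X'$ independent, and likewise for $L^2$ and $L'^2$, gives
\[
\E_z(L-L')^2=\sum_{j>m}\frac{(4\rho)^j}{j!}\big\|\E X^{\otimes j}-\E X'^{\otimes j}\big\|^2 .
\]
This is $O(\rho^{m+1})$, as $\E\|X\|^{2j}$ and $\E\|X'\|^{2j}$ are at most $O(1)^jj!$.
\end{proof}

\subsection{The lower bound beyond one quarter}
We first hide an extra partial with the help of weak components that are not allowed in the model, using Lemma~\ref{lem:hide} below. We then remove these components, using Lemma~\ref{lem:absorb}.

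\begin{proof}[Proof of necessity in Theorem~\ref{th:main}(iii)]
Pass to a subsequence on which $\rho\lesssim N^{-\alpha}$, and fix $m\ge1$ with $\alpha(m+1)>2$. Take $\kappa$ and $M$ from Lemma~\ref{lem:absorb}. Then, take $n$, $X$, and $X'$ from Lemma~\ref{lem:hide}, with $\kappa'=\min(\kappa/2,1/10)$. Finally, fix an even $q\ge4n$ with $n/q\le\delta-1/4$, and let
\[
B=\Big\lfloor\frac{N}{(q+1)P}\Big\rfloor,\qquad f_1=\frac{N}{(q+1)B},\qquad f_2=\frac{N}{qB}.
\]
Both pitches lie in $[P,2P]$, and $f_2-f_1\ge P/q$, which does not depend on $N$.

Divide the circle into $B$ equal blocks. In each, place arcs of unit length, called sites, whose centers relative to the start of the block are
\[
\lambda_k=k\frac{f_1+f_2}{2}\quad(0\le k\le q/2+n),\qquad
\lambda_k'=k\frac{f_1+f_2}{2}+\frac{f_1}{2}\quad(q/2<k<q).
\]
Omit the site at frequency zero. The point $\lambda_k$ is at distance $kf_1/(2q)$ from both $kf_1$ and $kf_2$. The point $\lambda_k'$ is at distance $(q-k)f_1/(2q)$ from both $(k+1)f_1$ and $kf_2$. If $(\delta-1/4)P\ge1$, each site therefore lies within $\delta f_1$ of both of its harmonics. The centers are at least $P/2$ apart.

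Each site contributes a term $\frac65\sqrt\rho\,\beta\zeta s(\nu)$ to the signal. Independently for all sites, $\zeta$ is uniform on $\{\pm1,\pm i\}$, and $\nu$ is uniform on $M$ equispaced points of the site. In each block, the coefficients $\beta$ of the $2n$ sites
\[
\lambda_{q/2+1},\ldots,\lambda_{q/2+n},\qquad\lambda'_{q/2+1},\ldots,\lambda'_{q/2+n}
\]
form an independent copy of $X$ under the first hypothesis, and of $X'$ under the second. All other sites have $\beta=1$. Conditionally on all $\zeta$ and $\nu$, we may subtract these common terms and apply \eqref{eq:sieve} and Lemma~\ref{lem:moment}. As $B\rho^{m+1}\to0$, the two laws of $y$ are at total variation distance $o(1)$. For every test $\varphi$, therefore,
\begin{align}\label{eq:test}
\E_1\varphi+\E_2(1-\varphi)\ge1-o(1).
\end{align}

Call a site strong if $|\beta-1|\le\kappa'$, and weak otherwise, in which case $|\beta|\le\kappa'$. Strong sites have energy in $[\rho,2\rho]$, and weak sites have amplitude at most $\kappa\sqrt\rho$. Under the first hypothesis, the strong sites of a block are $\lambda_k$ for $k\le k_0$ and $\lambda'_k$ for $k\ge k_0$, for some $k_0$. This is exactly one site for each harmonic of $f_1$. Under the second, they are $\lambda_k$ for $k<k_0$ and $\lambda'_k$ for $k\ge k_0$, which is exactly one for each harmonic of $f_2$. Consecutive strong sites are at most $6P$ apart.

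Condition on all coefficients $\beta$ and on the weak terms, and apply Lemma~\ref{lem:absorb} to $\varphi$ and to $1-\varphi$, respectively. As $N\rho^{(m+1)/2}\to0$, \eqref{eq:test} gives
\[
\sup_{x\in\cX(f_1)}\E\varphi(x+e)+\sup_{x\in\cX(f_2)}\E\big(1-\varphi(x+e)\big)\ge1-o(1).
\]
Let $\varphi$ indicate that $\hat f$ is closer to $f_2$ than to $f_1$. It follows that, for some admissible signal, $\hat f$ errs by at least $P/(2q)$ with probability at least $1/2-o(1)$.
\end{proof}

\begin{lemma}\label{lem:hide}
For $1\le j\le n$, let $\xi_j=(1_{[1,j]},1_{[j,n]})$ and $\xi'_j=(1_{[1,j-1]},1_{[j,n]})$ be pairs of indicator vectors in $\mathbb{R}^n\times\mathbb{R}^n$. For every $m\ge1$ and $\kappa'>0$, there are $n$ and random vectors
\[
X\in\bigcup_j\big(\xi_j+[-\kappa',\kappa']^{2n}\big),\qquad X'\in\bigcup_j\big(\xi'_j+[-\kappa',\kappa']^{2n}\big)
\]
with the same moments up to order $m$.
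\end{lemma}
\begin{proof}
Let $n=2^\ell$, with $\ell$ large; constants here depend only on $m$ and $\kappa'$. The attainable moment vectors form two compact convex sets. If these are disjoint, there is a real polynomial $F$ of degree at most $m$ that is positive on the first union and negative on the second.

Let $g$ have independent standard normal entries $g_I$, indexed by the dyadic intervals $I$, including singletons, of each of the two copies of $\{1,\ldots,n\}$. Put $Wg=t\sum_Ig_I1_I$, with $t=\kappa'/\ell^2$. Each coordinate of $Wg$ has variance $t^2(\ell+1)$. The event $E=\{\|Wg\|_\infty>\kappa'\}$ thus has probability at most $4n\exp(-\ell^4/(2\ell+2))=o(1)$. An initial or final segment is a disjoint union of at most $\ell$ dyadic intervals, so $\xi_j=Wz_j$ for some $z_j$ of Euclidean length $|z_j|\le\sqrt{2\ell}/t$.

Let $\|\cdot\|_p$ denote the Gaussian $L^p$ norm. For a polynomial $Q$ of degree at most $m$, the Hermite expansion gives $\sum_I\|\partial_IQ\|_2^2\le m\|Q\|_2^2$. Iterating this bound in Taylor's formula gives
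\begin{align}\label{eq:shift}
\|Q(\cdot+z)\|_2\lesssim(1+|z|)^m\|Q\|_2 .
\end{align}
Take $Q(g)=F(Wg)$. Some singleton $I=\{j\}$ of the first copy has $\|\partial_IQ\|_2\le\sqrt{m/n}\,\|Q\|_2$. Let $Q_1(g)=F(\xi_j+Wg)$ and $Q_2(g)=F(\xi'_j+Wg)$. With $u_I$ denoting the coordinate vector of $I$,
\[
Q_1(g)-Q_2(g)=\int_0^{1/t}(\partial_IQ)(g+z_j-\sigma u_I)\,d\sigma .
\]
Applying \eqref{eq:shift} to $\partial_IQ$, and then to $Q=Q_1(\cdot-z_j)$, yields
\[
\|Q_1-Q_2\|_2\le\ell^{O(1)}n^{-1/2}\|Q_1\|_2=o(1)\|Q_1\|_2 .
\]
Outside $E$, we have $0<Q_1<Q_1-Q_2$. On $E$, the hypercontractive inequality $\|Q_1\|_4\le3^{m/2}\|Q_1\|_2$ \cite{Janson} gives $\|Q_11_E\|_2\le3^{m/2}\Prob(E)^{1/4}\|Q_1\|_2$. Together, these give $0<\|Q_1\|_2\le o(1)\|Q_1\|_2$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:absorb}
For every $m\ge1$ and $P$, there are $\kappa>0$ and $M\in\mathbb{N}$ such that the following holds for large $N$. Let $J_1,\ldots,J_K$ be disjoint unit arcs, in cyclic order, with consecutive centers at most $6P$ apart, and let $r_k\in[1,2]$. Let $\cU_k$ consist of the $4M$ vectors $\sqrt\rho\,r_k\zeta s(\nu)$, with $\zeta\in\{\pm1,\pm i\}$ and $\nu$ among $M$ equispaced points of $J_k$, and let the $U_k$ be independent and uniform on $\cU_k$. Let $v$ be a sum of sinusoids at least one bin apart, with amplitudes at most $\kappa\sqrt\rho$. Then, for every measurable $\varphi:\mathbb{C}^N\to[0,1]$,
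\[
\max_{x\in\cU_1+\cdots+\cU_K}\E\varphi(x+e)\ge\E\varphi\Big(\sum_kU_k+v+e\Big)-O(N\tau),\qquad\tau=\rho^{(m+1)/2}.
\]
\end{lemma}
\begin{proof}
Constants here depend only on $m$ and $P$.

\emph{A sampling inequality.} For $1\le l\le m$, let $E_l$ be the set of grid points of the arcs $J_k$ with $k\equiv l$ modulo $m$. Every point of the circle has a whole arc of each class within distance $\Lambda=12mP+1$. Choose $M$ with $(4\pi\Lambda)^M/M!\le1/2$.

Let $Q(\nu)=\sum_{0\le t<2N}q_te^{2\pi i\nu t/N}$. By Bernstein's inequality for trigonometric polynomials, $|Q^{(M)}|\le(4\pi)^M\max|Q|$. Interpolate $Q$ by an algebraic polynomial at the $M$ grid points of an arc of class $l$ near a maximizer of $|Q|$. The interpolation error at the maximizer is at most $\frac12\max|Q|$, so $\max|Q|\lesssim\max_{E_l}|Q|$.

If $Q$ only has terms with $t<N$, apply this to $Q(\nu)D(\nu-\nu_0)^{2m}$, where $D(u)$ is the average of $e^{2\pi iut/N}$ over $0\le t<N/(2m)$. As $D(0)=1$ and $|D(u)|\lesssim(1+|u|)^{-1}$, we obtain, for every $\nu_0$,
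\begin{align}\label{eq:sampling}
|Q(\nu_0)|\lesssim\max_{\nu\in E_l}\frac{|Q(\nu)|}{(1+|\nu-\nu_0|)^{2m}} .
\end{align}

\emph{The effect of one weak term.} Let $F(x)=\E\varphi(x+e)$. Differentiating the Gaussian density shows that the real derivatives of $F$ satisfy $|\mathrm{D}^jF(x)[u_1,\ldots,u_j]|\lesssim\prod_l\|u_l\|$ for $j\le m+1$. Now allow the independent $U_k$ to have arbitrary laws $\mu_k$ on $\cU_k$. Write $v=v_1+v'$, where $v_1$ is one term, of frequency $\lambda$, and let
\[
G(z)=\E F\Big(z+v'+\sum_kU_k\Big),\qquad G_S(z)=\E F\Big(z+v'+\sum_{k\notin S}U_k\Big).
\]
Call $\sqrt\rho\,\zeta s(\nu)$, with $\zeta\in\mathbb{C}$ and $|\zeta|\le2$, an atom at $\nu$. The weight $w(u)$ of a tuple $u$ of atoms is the largest value of $(1+|\nu-\lambda|)^{2m}$ over their frequencies. For $1\le j\le m$, let $g_j$ be the supremum of $|\mathrm{D}^jG(0)[u]|/w(u)$ over all $j$-tuples of atoms. For $u=(u_k)_{k\in S}$, with $u_k\in\cU_k$ and $1\le|S|\le m$, let
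\[
\Gamma(u)=\sum_{\epsilon\in\{\pm1\}^S}\Big(\prod_{k\in S}\epsilon_k\Big)G_S\Big(\sum_{k\in S}\epsilon_ku_k\Big),\qquad\Omega=\max_{S,u}\frac{|\Gamma(u)|}{w(u)} .
\]
We claim that $g_j\lesssim\Omega+\tau$. All sums over orders below stop at $m$.

Fix such a tuple $u$, with $|S|=j$. Let $\eta_p$ be the largest modulus of $\mathrm{D}^pG_S(0)$ on $p$-tuples from $\bigcup_{k\in S}\cU_k$. These tuples have weight $O(w(u))$. As $G(z)=\E G_S(z+\sum_{k\in S}U_k)$, Taylor's formula shows that $\mathrm{D}^pG(0)$ and $\mathrm{D}^pG_S(0)$ differ on them by $O(\tau+\sum_{p'>p}\eta_{p'})$. Downward induction gives $\eta_p\lesssim w(u)(\tau+\sum_{p'\ge p}g_{p'})$.

In the Taylor expansion of $\Gamma(u)$, the only term of order at most $j$ that survives the sum over signs is $2^j\mathrm{D}^jG_S(0)[u]$. The rest is $O(\tau+\sum_{p>j}\eta_p)$. Hence,
\begin{align}\label{eq:deriv}
|\mathrm{D}^jG(0)[u]|\lesssim w(u)\Big(\Omega+\tau+\sum_{p>j}g_p\Big).
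\end{align}
Different classes have no arc in common. By real multilinearity, \eqref{eq:deriv} therefore holds for all tuples whose $l$th atom is at a point of $E_l$, for each $l$.

As a function of one atom, the derivative is $\operatorname{Re}(\zeta Q(\nu))$, with $Q$ as in \eqref{eq:sampling}. Moving this atom from $\nu_0$ to $\nu$ multiplies the weight by at most $(1+|\nu-\nu_0|)^{2m}$. Applying \eqref{eq:sampling} to each argument in turn thus extends \eqref{eq:deriv} to all tuples of atoms. The claim follows by downward induction on $j$. As $v_1/\kappa$ is an atom of weight one, Taylor's formula now gives, for $\kappa\le1$,
\begin{align}\label{eq:loss}
G(v_1)\le G(0)+C_*\kappa\Omega+O(\tau),
\end{align}
where $C_*$ depends only on $m$ and $P$.

\emph{Compensation.} Let $S$ and $u$ attain $\Omega$, and let $\nu_k$ be the frequency of $u_k$. Put $\theta=1/(24M)$ and $\theta_k=\theta(1+|\nu_k-\lambda|)^{-2}$. Given signs $\sigma_k$, for $k\in S$, modify $\mu_k$ by moving mass $\theta_k$ from $-\sigma_ku_k$ to $\sigma_ku_k$.

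The value $G(0)$ is affine in each $\mu_k$. Average its change over the signs for which $\Gamma(u)\prod_k\sigma_k\ge0$. The terms indexed by nonempty proper subsets of $S$ cancel, leaving
\[
|\Gamma(u)|\prod_{k\in S}\theta_k\ge\theta^m\Omega .
\]
Some choice of signs thus increases $G(0)$ by at least $\theta^m\Omega$. Set $\kappa=\min(1,\theta^m/C_*)$. By \eqref{eq:loss}, deleting $v_1$ and making this modification lowers the expectation of $\varphi$ by at most $O(\tau)$.

Start from the uniform laws and repeat this for each of the at most $N$ terms of $v$. As their frequencies are at least one bin apart, the mass of any point of $\cU_k$ changes in total by at most
\[
\theta\sum_\lambda\big(1+\operatorname{dist}(\lambda,J_k)\big)^{-2}\le6\theta=\frac1{4M}.
\]
All $\mu_k$ therefore remain probability laws. At the end, $v$ has been removed at a total cost $O(N\tau)$, and the resulting expectation is at most the stated maximum.
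\end{proof}

\subsection{The minimax MSE}
\begin{proof}[Proof of Theorem~\ref{th:mse}]
\emph{Upper bound.} Let $\tilde f$ be the estimate of part A, designed for $\delta_0$. By \eqref{eq:fail}, there is a constant $C_4$ such that $|\tilde f-f|\le C_4/N$ outside an event of probability $O(N^{-3})$, whose contribution to the MSE may be ignored. Let $K_0=\lfloor N/(\tilde f+C_4/N)\rfloor-1$. Define $\hat f$ as the $g$ with $|g-\tilde f|\le C_4/N$ that maximizes the norm of the projection of $y$ onto the columns of $S=[s(g),\ldots,s(K_0g)]$.

As $0\le K-K_0\lesssim1$, it suffices to treat each possible $K_0$ as fixed. Let $u=N(g-f)$ range over the interval where $|u|\le2C_4$ and $(K_0+1)g\le N$, and denote the projection by $\Pi_u$. By \eqref{eq:sieve}, $S^*S$ and its inverse have bounded norms. Moreover,
\begin{align}\label{eq:Sprime}
\frac{dS}{du}=2\pi i\operatorname{diag}(t/N)\,S\operatorname{diag}(k/N).
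\end{align}
Hence, $\Pi_u'$ and $\Pi_u''$ have bounded norms. They have zero trace, as the rank is constant.

Write $x=x_0+d$, where $x_0=\sum_{k\le K_0}a_ks(kf)$. Differentiating along the frequencies $kf+\sigma\Delta_k$, for $0\le\sigma\le1$, and using \eqref{eq:sieve}, gives $\|d\|\lesssim\delta\sqrt{\rho N}+\sqrt\rho$. With $z=d+e$,
\begin{align}\label{eq:LS}
\|\Pi_uy\|^2-\|\Pi_0y\|^2=-\|x_0-\Pi_ux_0\|^2+\int_0^uY(v)\,dv,
\end{align}
where $Y(v)=2\operatorname{Re}(x_0^*\Pi_v'z)+z^*\Pi_v'z$. The deterministic part of $Y(v)$ is $O(\delta\rho N+\sqrt N)$, and the rest has mean zero and variance $O(N)$. The same holds for $Y'(v)$. Since $\sup Y^2\lesssim\int(Y^2+Y'^2)$, we get $\E\sup Y^2\lesssim\delta^2\rho^2N^2+N$.

To bound $w=x_0-\Pi_ux_0$ from below, extend it to all integer times as a sum of sinusoids, with entries $O(\sqrt N)$. Let $0\le\chi\le1$ be smooth, supported in $(0,1)$, and equal to one on $[1/4,3/4]$. The filter with frequency response $\chi(\nu/N)(e^{2\pi i\nu/g}-1)$, for $0\le\nu<N$, annihilates every $s(kg)$. Its gain is at most two, and its impulse response decays faster than any power away from the lags $0$ and $N/g\le N/4$. On the times $N/4\le t\le N/2$, its output for the input $w$ therefore has norm at most $2\|w\|+O(1/N)$. By \eqref{eq:sieve}, the squared norm of this output is at least a constant multiple of
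\[
\rho\sum_{N/4\le kf\le3N/4}\sin^2\Big(\frac{\pi ku}{Ng}\Big)\gtrsim\rho Nu^2,
\]
where we used that $u$ is bounded. Thus, $\rho Nu^2\lesssim\|w\|^2+N^{-2}$.

As \eqref{eq:LS} is nonnegative at the maximizer $\hat u$, we obtain $\rho N\hat u^2\lesssim|\hat u|\sup|Y|+N^{-2}$. Hence, $\E\hat u^2\lesssim\delta^2+1/(\rho^2N)$, as required.

\emph{Lower bound.} Choose $f\in[P,1.5P]$ with $N/f-1/2$ an integer, so that $K(f+u/N)=K(f)$ for $0\le u\le1$. An exactly harmonic signal in $\cX(f)$ also lies in $\cX(f+\delta/N)$, which gives the first term of \eqref{eq:mse}.

For the second, let $s_k=s(k(f+u/N))$ and $x=\sum_ka_ks_k$, with $|a_k|^2=\rho$ and independent uniform phases. For a test $\varphi$, let $F(x)=\E\varphi(x+e)$. Integration by parts in each phase gives
\[
\frac{d}{du}\E F(x)=\sum_k\E\,\mathrm{D}F(x)[a_ks_k']=\sum_k\E\,\mathrm{D}^2F(x)[ia_ks_k',ia_ks_k].
\]
The real Hessian of $F$ has Frobenius norm $O(1)$, by Bessel's inequality for the second Hermite coefficients of $\varphi(x+\cdot)$. It is here paired with the real matrix $\sum_k(ia_ks_k')(ia_ks_k)^T$, where vectors are viewed in $\mathbb{R}^{2N}$. By \eqref{eq:sieve} and \eqref{eq:Sprime}, this matrix has operator norm $O(\rho)$, and thus Frobenius norm $O(\rho\sqrt N)$.

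The laws of $y$ at $0$ and at $u$ are therefore at total variation distance $O(u\rho\sqrt N)$. Taking $u$ to be a small constant multiple of $1/(\rho\sqrt N)$ makes this at most $1/2$. Every estimator then has MSE of order at least $u^2/N^2$ at one of the two pitches, which gives the second term.
\end{proof}

\end{document}
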